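\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{setting}{Setting}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\one}[1]{{\mathbbm{1}}_{{#1}}}
\newcommand{\dto}{\stackrel{\textnormal{d}}{\rightarrow}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Convergence of online conformal prediction without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Angelopoulos, Barber, and Bates that online conformal prediction with decaying step sizes converges almost surely on I.I.D.\ data.
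The theorem is proved in full, including score functions trained online.
The argument rests on one inequality for the distance from the threshold to an interval around the target quantile.
We sum this inequality twice, first in expectation and then along the sample path.
No martingale convergence theorem, maximal inequality, or analysis of crossings is needed.
\end{abstract}

\section{Introduction}

We revisit the theory of online conformal prediction.
Data points $(X_t,Y_t)\in\cX\times\cY$ arrive one at a time, and a set $\cC_t(X_t)$ must be announced before the label $Y_t$ is revealed.
The aim is for these sets to miss the label at a prescribed rate $\alpha\in(0,1)$.

\citet{abb2024} showed that a single update rule, run with decaying step sizes, meets this aim in two senses:
\begin{enumerate}
    \item \textbf{Long-run coverage (Theorems~\ref{thm:decreasing} and~\ref{thm:arbitrary}):} On every data sequence, the fraction of labels covered tends to $1-\alpha$.
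    \item \textbf{Convergence (Theorems~\ref{thm:pretrained} and~\ref{thm:online}):} On I.I.D.\ data, the threshold defining $\cC_t$ tends almost surely to a population quantile, provided that the underlying model converges.
\end{enumerate}
The second result is the one that separates decaying from constant step sizes, and it has by far the longer proof.
The purpose of this paper is to simplify that proof.
The new argument is in Section~\ref{subsec:main-proof}.
We also prove the first result, so that the two guarantees can be checked in one place.
Theorems~\ref{thm:decreasing}--\ref{thm:online} carry the same numbers as in the original paper.

\subsection{Method and Setup}

At time $t$ the method has a score function $s_t:\cX\times\cY\to[0,B]$ and a threshold $q_t$, and it outputs
$\cC_t(x)=\{y\in\cY: s_t(x,y)\leq q_t\}$.
Starting from a fixed $q_1\in[0,B]$, the threshold moves according to
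\begin{equation}\label{eq:update}
    q_{t+1}=q_t+\eta_tg_t,\qquad g_t=\one{Y_t\notin\cC_t(X_t)}-\alpha,
\end{equation}
where $\eta_t\geq0$ is the step size. Note that $|g_t|\leq1$.
There are two models for the data.

\begin{setting}[Adversarial setting]\label{setting:adversarial}
    No restriction is placed on the data points, or on the score functions beyond their range $[0,B]$.
\end{setting}
\begin{setting}[I.I.D.\ setting]\label{setting:iid}
    The data points are independent draws from a distribution $P$, and each $s_t$ is determined by the data preceding time $t$.
\end{setting}

\noindent In Setting~\ref{setting:iid}, let $\cH_t$ be the $\sigma$-field generated by $\{(X_r,Y_r)\}_{r<t}$ and $s_1,\dots,s_t$.
We only use that $(X_t,Y_t)\sim P$ is independent of $\cH_t$, so the training may also involve independent randomness.

\subsection{Related work}

Online conformal prediction for arbitrary sequences is due to \citet{gibbs2021}, and the rule~\eqref{eq:update} is the quantile tracker of \citet{pid2023} with a varying step size.
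The closest work to ours is \citet{abb2024}.
Their convergence proof first applies Doob's martingale convergence theorem to the accumulated noise.
It then excludes four kinds of trajectory: those that stay below or above the target, and those that come near it and escape downward or upward.
Among later papers, \citet[Theorem 3.1]{humbert2025} prove almost sure convergence for a selective version of the method, assuming monotone step sizes and a limiting error function that is smooth near the target.
\citet{areces2025} treat conditional quantiles that are linear in the past data, and \citet{gui2026} determine the optimal trade-off between long-run and instantaneous coverage.

The rule~\eqref{eq:update} is also a stochastic approximation scheme in the sense of \citet{robbins1951}, and there are two classical routes to almost sure convergence of such schemes.
One controls the noise through a conditional form of Kolmogorov's inequality \citep{blum1954,derman1959}.
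\citet{vajjha2022} single out the Derman--Sacks argument as the shortest proof of the general theorem of \citet{dvoretzky1956}.
The other route invokes the almost-supermartingale theorem of \citet{robbins1971}, which is in turn deduced from Doob's theorem.

Our proof borrows several ideas.
Summing the expected change of a squared distance goes back to \citet{robbins1951}.
Disregarding a small interval around the target is a feature of Dvoretzky's theorem, and stopping a process when a condition first fails is standard.
Our pathwise step is a version of a principle of \citet[Proposition 2]{alber1998} and \citet[Lemma A.5]{mairal2013}: a sequence $b_t\geq0$ with $|b_{t+1}-b_t|=O(\eta_t)$ and $\sum_t\eta_tb_t<\infty=\sum_t\eta_t$ tends to zero.
That principle has been used to prove almost sure convergence in stochastic optimization \citep[e.g.,][]{orabona2020,elbakkali2025}, and for a fixed score it could be applied to the excess quantile loss.
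We do not invoke it, since the case we need takes one line.

\subsection{Our contribution}

What we add is a choice of quantity to track, for which these ideas suffice to prove the whole theorem.
The usual choice, $q_t-q^*$ with $q^*$ the target quantile, has two defects.
The expected update can be arbitrarily weak near $q^*$, and with online training it can point the wrong way, with no rate assumed for this bias.
We track instead the signed distance $D_t$ from $q_t$ to a fixed interval around $q^*$, set to zero once the scores misbehave.
This removes both defects.
Up to an error $\eta_t^2$, the square $D_t^2$ falls on average by at least a constant times $\eta_t|D_t|$, and it can never rise by more than $2\eta_t|D_t|$.
Since it is nonnegative, the first fact makes $\sum_t\eta_t|D_t|$ finite, and the second then makes its total rise finite.

The series in this argument converge absolutely, so there is no cancellation of noise to control.
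Compared with the original proof, both the martingale theorem and the four cases disappear.
Compared with the Robbins--Siegmund route, we expand a square and bound a drift as one would there, but the appeal to that theorem is replaced by the single display~\eqref{eq:pathwise}.
The only probabilistic tools are the tower property and monotone convergence.
We know of no earlier proof of Theorem~\ref{thm:online} by these means.

We claim no new idea for the adversarial bounds.
Our proof of them condenses the summation by parts of \citet{abb2024}, arranged as in \citet{zinkevich2003}.

\section{Main results in the adversarial setting}

We start with the bound for step sizes that never increase.

\begin{theorem}\label{thm:decreasing}
In Setting~\ref{setting:adversarial}, suppose that $\eta_1\geq\eta_2\geq\dots>0$. Then for every $T\geq1$,
\[\left|\frac1T\sum_{t=1}^T\one{Y_t\in\cC_t(X_t)}-(1-\alpha)\right|\leq\frac{B+\eta_1}{\eta_TT}.\]
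\end{theorem}

For general positive step sizes, put $\Delta_1=\eta_1^{-1}$ and $\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$ for $t\geq2$, and write $x_+=\max\{x,0\}$.

\begin{theorem}\label{thm:arbitrary}
In Setting~\ref{setting:adversarial}, suppose that every $\eta_t$ is positive. Then for every $T\geq1$,
\[\left|\frac1T\sum_{t=1}^T\one{Y_t\in\cC_t(X_t)}-(1-\alpha)\right|\leq\frac{B+\max_{t\leq T}\eta_t}{T}\sum_{t=1}^T(\Delta_t)_+.\]
\end{theorem}

\noindent This implies the original statement, which has $|\Delta_t|$ in place of $(\Delta_t)_+$.

\section{Results for I.I.D.\ data}

In Setting~\ref{setting:iid}, define
\[F_t(q)=P\big(\{(x,y):s_t(x,y)\leq q\}\big).\]
This is the function called $\mathsf{Coverage}_t$ by \citet{abb2024}.
It is nondecreasing, and both $F_t$ and $q_t$ are determined by $\cH_t$.
Thus $F_t(q_t)$ is the probability of covering $Y_t$ given the past, and
\begin{equation}\label{eq:mean}
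    \EE{g_t\mid\cH_t}=1-\alpha-F_t(q_t).
\end{equation}
The step sizes are now nonrandom and nonnegative, but not necessarily monotone, and satisfy
\begin{equation}\label{eq:steps}
    \sum_{t=1}^\infty\eta_t=\infty,\qquad\sum_{t=1}^\infty\eta_t^2<\infty.
\end{equation}
Finally, fix a score function $s$, and let $F$ be the distribution function of $s(X,Y)$ under $P$.
Its $(1-\alpha)$-quantile $q^*$ is assumed to be unique, in the sense that
\begin{equation}\label{eq:unique}
    F(a)<1-\alpha<F(b)\quad\textnormal{whenever }a<q^*<b.
\end{equation}

\subsection{Results with a pretrained score function}

The basic case is that of a model which is never updated.

\begin{theorem}\label{thm:pretrained}
In Setting~\ref{setting:iid}, suppose that~\eqref{eq:steps} and~\eqref{eq:unique} hold and that $s_t=s$ for all $t$.
Then $q_t\to q^*$ with probability one.
\end{theorem}

\subsection{Results with online training of the score function}

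Write $s_t\dto s$ for the event that $F_t(q)\to F(q)$ at every continuity point $q$ of $F$.
The main theorem does not require this event to have probability one, and it assumes no rate of convergence.

\begin{theorem}\label{thm:online}
In Setting~\ref{setting:iid}, suppose that~\eqref{eq:steps} and~\eqref{eq:unique} hold.
Then $q_t\to q^*$ almost surely on the event $s_t\dto s$.
\end{theorem}

When the limiting score has no atoms, the coverage converges along with the threshold.

\begin{corollary}\label{cor:coverage}
If in addition $F$ is continuous, then $F_t(q_t)\to1-\alpha$ almost surely on the event $s_t\dto s$.
If this event has probability one, as it does when $s_t=s$ for all $t$, then also $\PP{Y_t\in\cC_t(X_t)}\to1-\alpha$.
\end{corollary}

\section{Proofs}

We take the results in order. The proof of convergence does not use the adversarial bounds.

\subsection{Proof of Theorems~\ref{thm:decreasing} and~\ref{thm:arbitrary}}

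Let $M=\max_{t\leq T}\eta_t$.
In its first $T$ steps, the threshold rises only from below $B$, by at most $(1-\alpha)M$, and falls only from a nonnegative value, by at most $\alpha M$.
So $q_1,\dots,q_{T+1}$ lie between $L=-\alpha M$ and $U=B+(1-\alpha)M$.
For any numbers $u_1,\dots,u_{T+1}\in[0,B+M]$,
\[\sum_{t=1}^T\frac{u_t-u_{t+1}}{\eta_t}=\sum_{t=1}^T\Delta_tu_t-\frac{u_{T+1}}{\eta_T}\leq(B+M)\sum_{t=1}^T(\Delta_t)_+.\]
The left side equals $\sum_{t\leq T}g_t$ for $u_t=U-q_t$, and $-\sum_{t\leq T}g_t$ for $u_t=q_t-L$.
Dividing by $T$ proves Theorem~\ref{thm:arbitrary}.
For nonincreasing step sizes, $M=\eta_1$ and $\sum_{t\leq T}(\Delta_t)_+=\eta_T^{-1}$, which gives Theorem~\ref{thm:decreasing}. \qed

\subsection{Proof of Theorems~\ref{thm:pretrained} and~\ref{thm:online}}\label{subsec:main-proof}

We prove Theorem~\ref{thm:online}, which contains Theorem~\ref{thm:pretrained}.
Fix $\eps>0$ and an integer $n\geq1$, and let $\pi(q)$ be the point of $[q^*-\eps,q^*+\eps]$ nearest to $q$.
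For $t\geq n$, let $A_t$ be the event that
\[F_r(q^*-\eps)\leq1-\alpha-\tfrac1n\quad\textnormal{and}\quad F_r(q^*+\eps)\geq1-\alpha+\tfrac1n\quad\textnormal{for all }n\leq r\leq t,\]
and set
\[D_t=\big(q_t-\pi(q_t)\big)\one{A_t}.\]
Each $D_t$ is $\cH_t$-measurable, and is bounded because $|q_t-q_1|\leq\sum_{r<t}\eta_r$.
On $A_{t+1}\subseteq A_t$ we have $|D_{t+1}|\leq|q_{t+1}-\pi(q_t)|=|D_t+\eta_tg_t|$, and elsewhere $D_{t+1}=0$.
Hence
\begin{equation}\label{eq:key}
    D_{t+1}^2\leq D_t^2+2\eta_tD_tg_t+\eta_t^2.
\end{equation}

\paragraph{Summing in expectation.}
Since $F_t$ is nondecreasing, the conditional mean~\eqref{eq:mean} is at most $-1/n$ when $D_t>0$, and at least $1/n$ when $D_t<0$.
Thus $\EE{D_tg_t}\leq-\EE{|D_t|}/n$.
Taking expectations in~\eqref{eq:key} and summing over $t$ gives
\begin{equation}\label{eq:expectation}
    \frac2n\,\EE{\sum_{t\geq n}\eta_t|D_t|}\leq\EE{D_n^2}+\sum_{t\geq n}\eta_t^2<\infty.
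\end{equation}
So $\sum_{t\geq n}\eta_t|D_t|<\infty$ almost surely.

\paragraph{Summing along the path.}
Take an outcome for which this series is finite.
Summing~\eqref{eq:key} from any $m\geq n$, and using only $|g_t|\leq1$, gives
\begin{equation}\label{eq:pathwise}
    \limsup_{t\to\infty}D_t^2\leq D_m^2+\sum_{t\geq m}\big(2\eta_t|D_t|+\eta_t^2\big).
\end{equation}
As $m\to\infty$, the sum on the right tends to zero.
Also $\liminf_m|D_m|=0$, because $\sum_t\eta_t|D_t|<\infty=\sum_t\eta_t$.
Therefore $D_t\to0$.

\paragraph{Conclusion.}
With probability one, $D_t\to0$ simultaneously for all rational $\eps>0$ and all $n$.
Take such an outcome with $s_t\dto s$, and any rational $\eps>0$.
The monotone function $F$ has continuity points $a\in(q^*-\eps,q^*)$ and $b\in(q^*,q^*+\eps)$, and by~\eqref{eq:unique},
\[F_t(q^*-\eps)\leq F_t(a)\to F(a)<1-\alpha,\qquad F_t(q^*+\eps)\geq F_t(b)\to F(b)>1-\alpha.\]
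So if $n$ is large enough, the outcome lies in $A_t$ for every $t\geq n$.
For this $n$, the limit $D_t\to0$ says that $\limsup_t|q_t-q^*|\leq\eps$.
Letting $\eps\downarrow0$ gives $q_t\to q^*$. \qed

\subsection{Proof of Corollary~\ref{cor:coverage}}

Take an outcome with $s_t\dto s$ and $q_t\to q^*$.
For each $\eps>0$, the value $F_t(q_t)$ eventually lies between $F_t(q^*-\eps)$ and $F_t(q^*+\eps)$, which converge to $F(q^*-\eps)$ and $F(q^*+\eps)$.
As $\eps\downarrow0$ both limits tend to $F(q^*)$, which equals $1-\alpha$ by continuity and~\eqref{eq:unique}.
The last claim follows by bounded convergence, since $\PP{Y_t\in\cC_t(X_t)}=\EE{F_t(q_t)}$. \qed

\section{Discussion}

The proof shows that the threshold converges because, outside any fixed neighborhood of $q^*$, the average step toward $q^*$ is eventually a fixed fraction of the largest possible step.
The bound $B$ plays no part in Section~\ref{subsec:main-proof}, so Theorems~\ref{thm:pretrained} and~\ref{thm:online} hold for real-valued scores and any fixed $q_1\in\R$.
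Independence enters only through the bound on the unconditional expectation $\EE{D_tg_t}$.
This makes it easy to treat stationary time series, a direction proposed by \citet{abb2024}, and the Appendix does so for a pretrained score under a mixing condition.

\begin{thebibliography}{17}

\bibitem[Alber et~al.(1998)]{alber1998}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov.
\newblock On the projected subgradient method for nonsmooth convex optimization in a {H}ilbert space.
\newblock \emph{Mathematical Programming}, 81:23--35, 1998.

\bibitem[Angelopoulos et~al.(2023)]{pid2023}
A.~N. Angelopoulos, E.~Cand\`es, and R.~J. Tibshirani.
\newblock Conformal {PID} control for time series prediction.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Angelopoulos et~al.(2024)]{abb2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
\newblock Online conformal prediction with decaying step sizes.
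\newblock In \emph{International Conference on Machine Learning}, PMLR 235:1616--1630, 2024. arXiv:2402.01139.

\bibitem[Areces et~al.(2025)]{areces2025}
F.~Areces, C.~Mohri, T.~Hashimoto, and J.~Duchi.
\newblock Online conformal prediction via online optimization.
\newblock In \emph{International Conference on Machine Learning}, PMLR 267:1604--1649, 2025.

\bibitem[Blum(1954)]{blum1954}
J.~R. Blum.
\newblock Approximation methods which converge with probability one.
\newblock \emph{Annals of Mathematical Statistics}, 25:382--386, 1954.

\bibitem[Derman and Sacks(1959)]{derman1959}
C.~Derman and J.~Sacks.
\newblock On {D}voretzky's stochastic approximation theorem.
\newblock \emph{Annals of Mathematical Statistics}, 30:601--606, 1959.

\bibitem[Dvoretzky(1956)]{dvoretzky1956}
A.~Dvoretzky.
\newblock On stochastic approximation.
\newblock In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 39--55, 1956.

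\bibitem[El~Bakkali El~Kadi and Saadi(2025)]{elbakkali2025}
T.~El~Bakkali El~Kadi and O.~Saadi.
\newblock On the almost sure convergence of the stochastic three points algorithm.
\newblock arXiv:2501.13886, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~Cand\`es.
\newblock Adaptive conformal inference under distribution shift.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~34, pages 1660--1672, 2021.

\bibitem[Gui et~al.(2026)]{gui2026}
Y.~Gui, R.~F. Barber, and C.~Ma.
\newblock The cost of enforcing long-run coverage: a phase transition in online conformal prediction.
\newblock arXiv:2611.21542, 2026.

\bibitem[Humbert et~al.(2025)]{humbert2025}
P.~Humbert, U.~Gazin, R.~Heller, and E.~Roquain.
\newblock Online selective conformal inference: adaptive scores, convergence rates and optimality.
\newblock arXiv:2508.10336, 2025.

\bibitem[Kushner and Yin(2003)]{kushner2003}
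H.~J. Kushner and G.~G. Yin.
\newblock \emph{Stochastic Approximation and Recursive Algorithms and Applications}.
\newblock Springer, second edition, 2003.

\bibitem[Mairal(2013)]{mairal2013}
J.~Mairal.
\newblock Stochastic majorization-minimization algorithms for large-scale optimization.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2013. arXiv:1306.4650.

\bibitem[Orabona(2020)]{orabona2020}
F.~Orabona.
\newblock Almost sure convergence of {SGD} on smooth non-convex functions.
\newblock Blog post, \emph{Parameter-free Learning and Optimization Algorithms}, 2020.

\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro.
\newblock A stochastic approximation method.
\newblock \emph{Annals of Mathematical Statistics}, 22:400--407, 1951.

\bibitem[Robbins and Siegmund(1971)]{robbins1971}
H.~Robbins and D.~Siegmund.
\newblock A convergence theorem for non negative almost supermartingales and some applications.
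\newblock In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Vajjha et~al.(2022)]{vajjha2022}
K.~Vajjha, B.~Trager, A.~Shinnar, and V.~Pestun.
\newblock Formalization of a stochastic approximation theorem.
\newblock In \emph{Interactive Theorem Proving}, 2022. arXiv:2202.05959.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In \emph{International Conference on Machine Learning}, pages 928--936, 2003.

\end{thebibliography}

\appendix
\section{Additional results for dependent data}

Nothing in the main text relies on this appendix.
Stochastic approximation with dependent noise is a classical subject \citep[see][]{kushner2003}, and our aim is only to show how little the proof changes.

\begin{proposition}\label{prop:mixing}
Suppose that $s_t=s$ for all $t$, that each $S_t=s(X_t,Y_t)$ has distribution function $F$, and that~\eqref{eq:steps} and~\eqref{eq:unique} hold.
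In place of independence, suppose that
\[\EE{\big|\PP{S_{r+k}\leq q\mid S_1,\dots,S_r}-F(q)\big|}\leq\beta_k\quad\textnormal{for all $r,k\geq1$ and $q\in\R$},\]
where $\sum_k\beta_k<\infty$. Then $q_t\to q^*$ with probability one.
\end{proposition}

\noindent One may take $\beta_k$ to be twice the strong mixing coefficient at lag $k$, so this covers stationary sequences whose mixing coefficients are summable.

\begin{proof}
Fix $\eps>0$, and put $a=q^*-\eps$, $b=q^*+\eps$, and $\delta=\min\{1-\alpha-F(a),\,F(b)-(1-\alpha)\}>0$.
Let $V_t=(q_t-b)_+$, $W_t=(a-q_t)_+$, and $D_t=q_t-\pi(q_t)=V_t-W_t$.
Then~\eqref{eq:key} holds for all $t\geq1$, as before.
Write $\xi_t(q)=\one{S_t\leq q}-F(q)$.
Since $g_t=1-\alpha-\one{S_t\leq q_t}$, we have $g_t\leq-\delta-\xi_t(b)$ when $q_t>b$, and $g_t\geq\delta-\xi_t(a)$ when $q_t<a$. Hence
\[D_tg_t\leq-\delta|D_t|-V_t\,\xi_t(b)+W_t\,\xi_t(a).\]
Now $V_t=V_1+\sum_{r<t}(V_{r+1}-V_r)$, where $V_1$ is constant and the $r$th increment is a function of $S_1,\dots,S_r$ of absolute value at most $\eta_r$.
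Conditioning the $r$th term on $S_1,\dots,S_r$ gives $|\EE{V_t\,\xi_t(b)}|\leq\sum_{r<t}\eta_r\beta_{t-r}$, and the same bound holds for $|\EE{W_t\,\xi_t(a)}|$.
Summing~\eqref{eq:key} in expectation and applying the Cauchy--Schwarz inequality, we obtain
\[2\delta\,\EE{\sum_t\eta_t|D_t|}\leq D_1^2+\sum_t\eta_t^2+4\sum_k\beta_k\sum_r\eta_r\eta_{r+k}\leq D_1^2+\Big(1+4\sum_k\beta_k\Big)\sum_t\eta_t^2<\infty.\]
The pathwise step~\eqref{eq:pathwise} now gives $D_t\to0$ almost surely.
Taking all rational $\eps>0$ completes the proof.
\end{proof}

\end{document}
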